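\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\title{The Invariant Measure of Random Walks in the Orthant: Arbitrarily Many Geometric Terms with One Negative Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider homogeneous nearest-neighbour random walks in the orthant whose invariant measure is a linear combination of geometric terms. In the quarter-plane, Chen, Boucherie and Goseling showed that a finite combination of several non-degenerate terms needs a negative coefficient. We determine how far this can be improved in higher dimensions. In every dimension, a finite combination of several terms has at least one negative and at least two positive coefficients. There is no other restriction on these two numbers. Every such pair is attained in dimension four with non-degenerate terms, and in dimension three if degenerate terms, which have a ratio equal to zero, are allowed. Using degenerate terms, we also construct a three-dimensional walk whose invariant measure has infinitely many terms and exactly one negative coefficient.
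\end{abstract}

\section{Introduction}

We study homogeneous nearest-neighbour random walks on $\N^d$ with an invariant measure of the form
\begin{equation}\label{eq:sum}
m(x)=\sum_{z\in\Gamma}\alpha(z)\,z_1^{x_1}\cdots z_d^{x_d},
\end{equation}
where $\Gamma\subset[0,1)^d$ and the coefficients $\alpha(z)$ are real and non-zero. Let $n_+$ and $n_-$ be the numbers of positive and negative coefficients. Our question is which pairs $(n_+,n_-)$ occur.

Measures of this form are almost as easy to evaluate as product forms, and they serve as a basis for approximations with error bounds~\cite{CBG3}. Chen, Boucherie and Goseling~\cite{CBG} found an obstruction to their use. If $d=2$ and $\Gamma\subset(0,1)^2$ is finite with more than one element, then $n_-\ge1$ and $|\Gamma|\ne2$ \cite[Theorem 5 and Lemma 9]{CBG}. They proposed higher dimensions and countably many terms as further directions. For non-singular walks in the quarter-plane they later proved $n_-\geq1$ for infinite $\Gamma\subset(0,1)^2$, under a regularity condition \cite[Theorem 21]{CBG2}.

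The bound $n_-\ge1$ looks weak, since in the examples of~\cite{CBG} nearly half of the coefficients are negative. One may therefore expect that, for a fixed dimension, $n_-$ has to grow with the number of terms. We show that it does not. Our \emph{contributions} are the following.

First, we prove that in every dimension a finite sum~\eqref{eq:sum} satisfies
\begin{equation}\label{eq:pairs}
(n_+,n_-)=(1,0),\qquad\text{or}\qquad n_+\ge2\ \text{ and }\ n_-\ge1 .
\end{equation}
The proof also excludes countable and continuous positive mixtures of geometric terms. Second, and this is our main result, we show that \emph{every pair in~\eqref{eq:pairs} occurs in every dimension $d\ge4$}, with $\Gamma\subset(0,1)^d$. Thus one negative term can accompany any number $n_+\geq 2$ of positive terms, although neither the dimension nor the length of the jumps grows. Third, we show that $d\geq3$ suffices if degenerate terms, i.e., terms with some $z_i=0$, are allowed. Finally, using degenerate terms, we give a three-dimensional walk with $n_+=\infty$ and $n_-=1$.

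According to \cite[Theorem 2]{CBG}, degenerate terms never occur in the quarter-plane. This statement is not correct, and Example~\ref{ex:degenerate} is a counterexample. Our three-dimensional construction rests on the same mechanism.

Sums of geometric terms are usually obtained from the compensation approach of Adan, Wessels and Zijm~\cite{AWZ}. In three dimensions it leads to alternating series of binary trees of product forms~\cite{HAWZ}. Planar walks for which it ends after finitely many steps appear in \cite{CBG,CBG3,AD}. Our planar building block uses the same recursion, and we stop it by a choice of the boundary rates, as in~\cite{CBG3}. The new steps are to keep a long stretch of coefficients of one sign, and to absorb the remaining error in additional coordinates. For reflected Brownian motion in a planar wedge, Dieker and Moriarty~\cite{DM} proved that a sum-of-exponential stationary density has an odd number of terms. For our walks in dimension four, every number of terms except two is possible.

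Section~\ref{sec:model} describes the model, and Section~\ref{sec:signs} proves~\eqref{eq:pairs}. Section~\ref{sec:seed} constructs the planar building block. It is lifted to three dimensions in Section~\ref{sec:three} and to four dimensions in Section~\ref{sec:four}. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} lists what remains open.

\section{Model}\label{sec:model}

For a vector $x$ let $\supp x=\{i:x_i\neq0\}$. A \emph{step} is a non-zero vector $e\in\{-1,0,1\}^d$. A \emph{random walk} is a matrix $L$ on $\N^d$ with zero row sums, whose only non-zero off-diagonal entries are among the rates
\begin{equation}\label{eq:hom}
L(x,x+e)=q_{G,e}\ge0,\qquad G=\supp x\cup\supp(x+e).
\end{equation}
So the rate of a transition depends only on the step and on the smallest face that contains both end points. For large $c$, the matrix $P=I+L/c$ is stochastic with positive diagonal, and $fP=f$ is equivalent to $fL=0$. All our results are therefore also results on aperiodic walks in discrete time.

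For $d=2$ this is exactly the model of~\cite{CBG}. In that case we use its notation: $p_{s,t}$ for the interior rates, and $h_{\pm1}$ and $v_{\pm1}$ for the rates along the horizontal and the vertical axis.

We call $(fL)(x)$ the \emph{defect} of the function $f$ at $x$. We say that $m$ is an \emph{invariant measure} of $L$ if $L$ is irreducible, $m$ is positive and summable, and $mL=0$. The following facts are standard.

\begin{lemma}\label{lem:standard}
Let $f$ be absolutely summable. Then its defects sum to zero. If $L$ is irreducible, $f\neq0$ and $fL=0$, then $L$ is positive recurrent and $f$ is a multiple of its stationary distribution.
\end{lemma}

\begin{proof}
The first claim holds since the rates are bounded and the rows of $L$ sum to zero. If $fP=f$, then $|f|P\ge|f|$. Both sides have the same sum, so they are equal and $P$ is positive recurrent. The non-negative invariant functions $|f|\pm f$ are multiples of the stationary distribution, and so is $f$.
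\end{proof}

\begin{definition}[Geometric terms]
For $z\in[0,1)^d$, the geometric term $\hat z$ is the function $\hat z(x)=z^x=\prod_iz_i^{x_i}$, where $0^0=1$. It is non-degenerate if all $z_i>0$, and degenerate otherwise.
\end{definition}

In~\eqref{eq:sum} we always require $\sum_z|\alpha(z)|<\infty$. Then~\eqref{eq:sum} is a special case of
\begin{equation}\label{eq:mixture}
m(x)=\int z^x\,\omega(dz),
\end{equation}
with $\omega$ a finite signed measure on $[0,1)^d$. Such a measure is determined by its moments. In particular, $n_+$ and $n_-$ are determined by $m$.

For $G\subset\{1,\dots,d\}$, let $1_G$ be its indicator vector and $z_G=(z_i)_{i\in G}$. Let $R_G$ be the total rate out of a state with support $G$, and let $E_G$ be the set of steps with $e_i\le0$ for all $i\notin G$. Define the polynomial
\[
Q_G(z)=\sum_{e\in E_G}q_{G\cup\supp e,\,e}\;z^{1_G-e}-R_G\,z^{1_G}.
\]
By~\eqref{eq:hom},
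\begin{equation}\label{eq:defect}
(\hat zL)(x)=z^{x-1_G}\,Q_G(z)\qquad\text{if }\supp x=G.
\end{equation}
For a non-degenerate term this defect equals $z^xH_G(z)$, where $H_G(z)=Q_G(z)/z^{1_G}$.

The planar walks in Sections~\ref{sec:seed}--\ref{sec:four} have no interior steps other than $(-1,1)$, $(1,-1)$ and $(-1,-1)$. For these walks the functions $H_G$ of the interior, the horizontal axis and the vertical axis are
\begin{equation}\label{eq:H}
\begin{aligned}
H_{12}(z)&=p_{-1,1}\Big(\frac{z_1}{z_2}-1\Big)+p_{1,-1}\Big(\frac{z_2}{z_1}-1\Big)+p_{-1,-1}(z_1z_2-1),\\
H_1(z)&=p_{1,-1}\frac{z_2}{z_1}+p_{-1,-1}z_1z_2-p_{-1,1}+\varphi(z_1),\\
H_2(z)&=p_{-1,1}\frac{z_1}{z_2}+p_{-1,-1}z_1z_2-p_{1,-1}+\psi(z_2),
\end{aligned}
\end{equation}
where $\varphi(t)=(1-t)(h_1/t-h_{-1})$ and $\psi(t)=(1-t)(v_1/t-v_{-1})$. A \emph{face function} is a function $g$ on $\N^2\setminus\{0\}$ that takes constant values $g_{12}$, $g_1$ and $g_2$ on these three parts.

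\section{Signs of the coefficients}\label{sec:signs}

In this section we prove the necessary conditions. They hold in every dimension, and degenerate terms are allowed.

\begin{theorem}\label{thm:necessary}
Let $m$ be an invariant measure of a random walk on $\N^d$, and suppose that $m$ is not a multiple of a single geometric term.
\begin{enumerate}
\item[(a)] If $m$ has the form~\eqref{eq:mixture}, then $\omega$ is not a positive measure.
\item[(b)] If $m$ is a finite sum~\eqref{eq:sum}, then $n_-\geq1$ and $n_+\ge2$.
\end{enumerate}
\end{theorem}

We need a version of \cite[Lemma 6]{CBG} for arbitrary faces.

\begin{lemma}\label{lem:classes}
If $m$ has the form~\eqref{eq:mixture} and $mL=0$, then
\[
\int Q_G(z)f(z_G)\,\omega(dz)=0
\]
for every $G$ and every bounded Borel function $f$.
\end{lemma}

\begin{proof}
By~\eqref{eq:defect} this holds for all monomials $f$. Hence the image of $Q_G\,d\omega$ under $z\mapsto z_G$ has vanishing moments, and it is the zero measure.
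\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
In both parts we argue by contradiction and find a point $z^*\in[0,1)^d$ with $Q_G(z^*)\le0$ for all $G$. The corresponding term then has no positive defect. By Lemma~\ref{lem:standard} all its defects vanish and $m$ is a multiple of it, contrary to the assumption.

(a) Suppose that $\omega$ is positive. After scaling, it is the law of a random vector $Z$. For every non-empty set $I$ of coordinates, irreducibility gives a transition $x\to x+e$ of positive rate such that
\begin{equation}\label{eq:exit}
x_I=0\qquad\text{and}\qquad(x+e)_I\neq0.
\end{equation}
Put $G=\supp(x+e)$. If the zero coordinates of $z$ are exactly those in $I$, then $z^x>0=z^{x+e}$, so $\hat z$ has a positive defect at $x+e$. Hence $Q_G(z)>0$ and $z^{1_G}=0$. On the whole set $\{z^{1_G}=0\}$ we have $Q_G\ge0$, and by Lemma~\ref{lem:classes} the integral of $Q_G$ over this set is zero. As $I$ was arbitrary, $Z\in(0,1)^d$ almost surely.

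Now apply Lemma~\ref{lem:classes} with $f=\min(N,1/z^{1_G})$ and let $N\to\infty$. Monotone convergence gives, for every $G$,
\begin{equation}\label{eq:mean}
\sum_{e\in E_G}q_{G\cup\supp e,\,e}\;\E Z^{-e}=R_G .
\end{equation}
Let $I=\{i:\E\log Z_i=-\infty\}$. If $I$ were non-empty, the step in~\eqref{eq:exit} would have $e_I\ge0$ and $e_I\ne0$. Then $\E\log Z^{-e}=+\infty$, contradicting~\eqref{eq:mean}. So $z_i^*=\exp(\E\log Z_i)$ lies in $(0,1)$ for all $i$. Jensen's inequality gives $(z^*)^{-e}\le\E Z^{-e}$, and~\eqref{eq:mean} yields $Q_G(z^*)\le0$.

(b) By (a), $n_-\ge1$. Suppose that $z^*$ is the only point of $\Gamma$ with a positive coefficient. Since $m$ is positive along each axis, $z_i\le z_i^*$ for all $z\in\Gamma$ and all $i$. Fix $G$ and let $\Gamma'=\{z\in\Gamma\setminus\{z^*\}:z_G=z_G^*\}$. The polynomial $Q_G$ is non-decreasing in the coordinates outside $G$. Hence Lemma~\ref{lem:classes} gives
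\[
\alpha(z^*)Q_G(z^*)=\sum_{z\in\Gamma'}|\alpha(z)|Q_G(z)\le Q_G(z^*)\sum_{z\in\Gamma'}|\alpha(z)|.
\]
The last sum is smaller than $\alpha(z^*)$, because $m(0)>0$. Therefore $Q_G(z^*)\le0$.
\end{proof}

\section{Pairwise-coupled sets with prescribed signs}\label{sec:seed}

In this section we construct planar sums of geometric terms with prescribed numbers of positive and negative coefficients. They need not be invariant. We only require that, on each part of the state space, their defect is a multiple of one fixed geometric term.

\begin{definition}[Seed]\label{def:seed}
A seed $(L,u,C)$ consists of
\begin{itemize}
\item a planar random walk $L$ whose positive rates are exactly $p_{-1,1}$, $p_{1,-1}$, $h_{\pm1}$ and $v_{\pm1}$,
\item a point $u\in(0,1)^2$ with $u_1>u_2$,
\item a finite linear combination $C$ of non-degenerate geometric terms other than $\hat u$, with $C(0)=-1$,
\end{itemize}
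such that, for some positive face functions $\nu$ and $\kappa$,
\begin{equation}\label{eq:seed}
\hat uL=-\nu\hat u\quad\text{and}\quad(\hat u+C)L=-\kappa\hat u\qquad\text{on }\N^2\setminus\{0\}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:seed}
For all integers $r_+\ge0$ and $r_-\ge1$ there is a seed in which $C$ has exactly $r_+$ positive and $r_-$ negative coefficients.
\end{theorem}

The idea is to start from a walk whose invariant measure has $2\ell+1$ terms, and to change the speed along the vertical axis slightly. This creates $n$ further terms. Their coefficients are small and have a common sign, which is set by the direction of the change.

Fix $\ell\ge0$ and $n\ge1$. Choose $k_0\in\{3,4\}$ with $k_0+n$ even, and put $J=(k_0+n)/2$ and $K=J+\ell$. Note that $K\ge2$. Let
\[
t_j=4^{-j},\qquad w_{2j}=(t_j,t_j),\qquad w_{2j+1}=(t_j,t_{j+1}).
\]
We use the points $w_k$ with $k_0\le k\le2K$. Consecutive points share a coordinate, so they form a pairwise-coupled set in the sense of~\cite{CBG}. Let
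\[
u=(\tfrac14,\tfrac18)\ \text{ if }k_0=3,\qquad u=(\tfrac18,\tfrac1{16})\ \text{ if }k_0=4.
\]
For $v>0$, let $L_v$ be the irreducible walk with
\begin{gather*}
p_{-1,1}=1,\qquad p_{1,-1}=4,\qquad v_{-1}=v,\qquad v_1=vu_2,\\
h_{-1}=\frac3{(1-t_K)^2},\qquad h_1=t_K^2h_{-1}.
\end{gather*}
Then $\varphi(t)=h_{-1}(t+t_K^2/t-1-t_K^2)$ increases strictly from $-3$ to $0$ on $[t_K,1]$. The function $\psi(t)=v(1-t)(u_2/t-1)$ is positive and strictly decreasing on $(0,u_2)$.

Put $c_{2K}=1$ and define $c_{2K-1},\dots,c_{k_0}$ by
\begin{align}
c_{2j-1}&=\frac{3-\psi(t_j)}{\psi(t_j)}\,c_{2j},&&k_0<2j\le2K,\label{eq:recv}\\
c_{2j}&=\frac{-\varphi(t_j)}{3+\varphi(t_j)}\,c_{2j+1},&&k_0\le2j<2K.\label{eq:rech}
\end{align}
In~\eqref{eq:recv} we have $t_j<u_2$, so $\psi(t_j)>0$. In~\eqref{eq:rech} we have $t_j>t_K$, so the factor is positive. The $c_k$ depend continuously on $v$. Let $C_v=\sum_{k=k_0}^{2K}c_k\hat w_k$.

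\begin{lemma}\label{lem:chain}
Away from the origin, $\hat uL_v=-\nu\hat u$ and $C_vL_v=c_{k_0}\delta\hat u$, where $\nu\ge1$ and $\delta$ are face functions that do not depend on $v$.
\end{lemma}

\begin{proof}
Since $u_1=2u_2$ and $\psi(u_2)=0$, formula~\eqref{eq:H} gives $H_{12}(u)=-1$, $H_2(u)=-2$ and $H_1(u)=1+\varphi(u_1)$. Moreover, $t_K\le\frac1{16}$ implies
\[
\varphi(u_1)\le\varphi(\tfrac14)=-\tfrac34h_{-1}(1-4t_K^2)<-2.
\]
This proves the first claim.

By~\eqref{eq:H}, $H_{12}(w_k)=0$ for all $k$, and
\begin{align*}
H_1(w_{2j})&=3+\varphi(t_j),&H_1(w_{2j+1})&=\varphi(t_j),\\
H_2(w_{2j})&=\psi(t_j)-3,&H_2(w_{2j-1})&=\psi(t_j).
\end{align*}
By~\eqref{eq:recv}, the defects of the terms with indices $2j-1$ and $2j$ cancel on the vertical axis. By~\eqref{eq:rech}, those of the terms with indices $2j$ and $2j+1$ cancel on the horizontal axis. The last term needs no partner on the horizontal axis, because $3+\varphi(t_K)=0$.

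Only the first term remains. If $k_0=3$, it leaves the defect $c_3\varphi(t_1)t_1^{y_1}$ at $(y_1,0)$, and $t_1=u_1$. If $k_0=4$, it leaves the defect $-3c_4t_2^{y_2}$ at $(0,y_2)$, and $t_2=u_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seed}]
Let $v^*$ be the value of $v$ for which $\psi(t_J)=3$. For $v$ near $v^*$, the factor in~\eqref{eq:recv} is negative if $j>J$ and positive if $j<J$. For $j=J$ it has the sign of $v^*-v$.

At $v=v^*$ we have $c_k=0$ exactly for $k<2J$. By Lemmas~\ref{lem:chain} and~\ref{lem:standard}, $C_{v^*}$ is a non-zero multiple of the stationary distribution of $L_{v^*}$, so it has constant sign. The term $\hat w_{2J}$ dominates along the diagonal. Hence $C_{v^*}(0)$ is non-zero and has the sign of $c_{2J}$.

For $v$ near $v^*$ we can therefore define $C=-C_v/C_v(0)$. Since $c_{k_0}\to0$ as $v\to v^*$, Lemma~\ref{lem:chain} shows that $(L_v,u,C)$ is a seed for all $v$ sufficiently close to $v^*$. The coefficients of $C$ have the following signs.
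\begin{itemize}
\item The coefficient with index $2J$ is negative.
\item For each of the $\ell$ values $J<j\le K$, the coefficients with indices $2j-1$ and $2j$ have opposite signs.
\item The $n$ coefficients with indices $k_0,\dots,2J-1$ are all positive if $v>v^*$, all zero if $v=v^*$, and all negative if $v<v^*$.
\end{itemize}
Thus $(r_+,r_-)$ can be $(\ell+n,\ell+1)$, $(\ell,\ell+1)$ or $(\ell,\ell+1+n)$. Every pair with $r_+\ge0$ and $r_-\ge1$ has one of these forms.
\end{proof}

Both liftings need a second planar walk, under which $\hat u$ has a prescribed positive defect.

\begin{lemma}\label{lem:M}
Let $1>u_1>u_2>0$ and let $g$ be a positive face function. Let $M_g$ be the planar walk with rates
\begin{align*}
p_{-1,1}&=\frac{g_{12}u_2}{u_1-u_2},&h_1&=\frac{(g_1+p_{-1,1})u_1}{1-u_1},\\
v_1&=\frac{g_2u_2}{1-u_2},&v_{-1}&=\frac{p_{-1,1}u_1}{u_2(1-u_2)},
\end{align*}
and no others. Then $M_g$ is irreducible, its rates are linear in $g$, and $\hat uM_g=g\hat u$ away from the origin.
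\end{lemma}

\begin{proof}
Substitution in~\eqref{eq:H} gives $H_{12}(u)=g_{12}$, $H_1(u)=g_1$ and $H_2(u)=g_2$. The walk can leave the origin along the horizontal axis, run through any antidiagonal, and return along the vertical axis.
\end{proof}

\section{Random walks in three dimensions}\label{sec:three}

In this section degenerate terms are allowed. We prove the following two results.

\begin{theorem}\label{thm:three}
Let $d\ge3$. For every pair of integers $(n_+,n_-)$ in~\eqref{eq:pairs}, some random walk on $\N^d$ has an invariant measure~\eqref{eq:sum}, with $\Gamma\subset[0,1)^d$, that has exactly $n_+$ positive and $n_-$ negative coefficients.
\end{theorem}

\begin{theorem}\label{thm:infinite}
Some random walk on $\N^3$ has an invariant measure~\eqref{eq:sum} in which $\Gamma\subset[0,1)^3$ is infinite, the coefficients are absolutely summable, and exactly one coefficient is negative.
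\end{theorem}

Both rest on the next lemma. We write a state as $(i,y)$, with $y\in\N^2$. The new coordinate $i$ carries mass from the origin back to the states where the planar defect is negative.

\begin{lemma}\label{lem:three}
Let $L$ be a planar walk that can reach the origin from every state, and let $1>u_1>u_2>0$. Let $B$ be an absolutely summable function with $B(0)=0$. Suppose that $(\hat u+B)L=-g\hat u$ away from the origin, for a positive face function $g$. Then
\[
m(i,y)=2^{-i}u^y+0^iB(y)
\]
is an invariant measure of a random walk on $\N^3$.
\end{lemma}

\begin{proof}
Let $\lambda=\sum_{y\ne0}g(y)u^y$. By Lemmas~\ref{lem:M} and~\ref{lem:standard}, $(\hat uM_g)(0)=-\lambda$. The walk has the following transitions.
\begin{itemize}
\item With $i$ fixed, $y$ moves according to $L$ if $i=0$, and according to $M_g$ if $i\ge1$.
\item With $y\ne0$ fixed, $i\ge1$ decreases by one at rate $2g(y)$.
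\item With $y=0$ fixed, $i$ increases by one at rate $\lambda$.
\end{itemize}
These rates satisfy~\eqref{eq:hom}. From the origin, the walk reaches $(i,0)$ and then any $(i,y)$. From a state with $i\ge1$, it can make $y$ non-zero and descend to $i=0$. From there it can reach the origin. So it is irreducible.

The defect of $m$ at $(i,y)$ is
\begin{align*}
&2^{-i}u^y\big[g(y)+2g(y)(\tfrac12-1)\big]&&\text{if }i\ge1,\ y\ne0,\\
&2^{-i}\big[-\lambda+\lambda(2-1)\big]+\lambda\,0^{i-1}B(0)&&\text{if }i\ge1,\ y=0,\\
&-g(y)u^y+2g(y)\cdot\tfrac12u^y&&\text{if }i=0,\ y\ne0.
\end{align*}
All three expressions vanish. By Lemma~\ref{lem:standard}, the defect at the origin vanishes too, and $m$ is a multiple of the stationary distribution. The multiple is positive, since $m(1,0)=\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Adding an independent coordinate $k$ that increases at rate $1$ and decreases at rate $2$ multiplies the invariant measure by $2^{-k}$. This leaves $(n_+,n_-)$ unchanged, so we may assume $d=3$. A walk made of such coordinates alone gives the pair $(1,0)$.

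For any other pair, take a seed with $(r_+,r_-)=(n_+-2,n_-)$. Lemma~\ref{lem:three} applies with $B=\hat u+C$ and $g=\nu+\kappa$. The resulting measure $2^{-i}u^y+0^iu^y+0^iC(y)$ has the coefficients of $C$ and two further positive ones.
\end{proof}

For Theorem~\ref{thm:infinite} we use that the walk $L$ in Lemma~\ref{lem:three} need not be irreducible. The terms will be built from Fibonacci numbers, which arise in a similar way in the harmonic functions of~\cite{HRT}.

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Let $L$ have $p_{-1,1}=p_{1,-1}=p_{-1,-1}=h_{-1}=v_{-1}=1$ and no other rates. It can reach the origin from every state. For $u=(\frac12,\frac25)$, formula~\eqref{eq:H} gives
\[
H_{12}(u)=-\tfrac34,\qquad H_1(u)=-\tfrac12,\qquad H_2(u)=-\tfrac3{20}.
\]
Let $f_1=2$, $f_2=5$ and $f_{k+1}=3f_k-f_{k-1}$. By induction, this sequence is increasing and $f_k^2+f_{k+1}^2+1=3f_kf_{k+1}$. In this proof, put
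\[
w_k=(1/f_k,\,1/f_{k+1})\ \text{ for odd }k,\qquad w_k=(1/f_{k+1},\,1/f_k)\ \text{ for even }k.
\]
The quadratic identity says that $H_{12}(w_k)=0$.

On the curve $H_{12}=0$ we have $H_1(z)=1+z_1-z_1/z_2$ and $H_2(z)=1+z_2-z_2/z_1$. For $k\ge2$, the points $w_{k-1}$ and $w_k$ share the coordinate $1/f_k$. Write $D_k=f_{k+1}-f_k$. On the axis of the shared coordinate, the values of $H$ at these two points are $(D_{k-1}+1)/f_k$ and $-(D_k-1)/f_k$. Their defects therefore cancel if the coefficients satisfy
\[
c_k=\frac{D_{k-1}+1}{D_k-1}\,c_{k-1}.
\]
We have $D_1=3$ and $D_k=2D_{k-1}+f_{k-1}$, so the factor lies in $(0,\frac23]$. Hence we can choose $c_1>0$ such that all $c_k$ are positive and $\sum_kc_k=\frac12$.

Let $C=\sum_kc_k\hat w_k$, which is summable. Away from the origin, the only defect of $C$ comes from $w_1=(\frac12,\frac15)$ on the horizontal axis. There $H_1(w_1)=-1$ and $\hat w_1=\hat u$. So $B=C-\frac12\hat u$ satisfies the conditions of Lemma~\ref{lem:three}, with $g_{12}=\frac38$, $g_1=\frac14+c_1$ and $g_2=\frac3{40}$. The invariant measure is
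\[
m(i,y)=2^{-i}u^y-\tfrac12\,0^iu^y+\sum_{k\ge1}c_k\,0^iw_k^y.\qedhere
\]
\end{proof}

\section{Random walks in four dimensions}\label{sec:four}

We now prove our main result. It shows that one more coordinate makes degenerate terms unnecessary.

\begin{theorem}\label{thm:four}
Let $d\ge4$. For integers $n_+,n_-\ge0$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some random walk on $\N^d$ has an invariant measure~\eqref{eq:sum}, with $\Gamma\subset(0,1)^d$, that has exactly $n_+$ positive and $n_-$ negative coefficients.
\item[(ii)] The pair $(n_+,n_-)$ satisfies~\eqref{eq:pairs}.
\end{enumerate}
\end{theorem}

We first describe the construction and then verify it in three lemmas. Fix a seed $(L,u,C)$. For $\varepsilon\ge0$ put
\[
B_\varepsilon=\hat u+(1+\varepsilon)C,\qquad\kappa_\varepsilon=\kappa+\varepsilon(\kappa-\nu).
\]
Then $B_\varepsilon(0)=-\varepsilon$, and~\eqref{eq:seed} gives $B_\varepsilon L=-\kappa_\varepsilon\hat u$ away from the origin. Fix $\varepsilon_0>0$ such that $\kappa_\varepsilon$ is positive for all $\varepsilon\in[0,\varepsilon_0]$. We extend $\kappa_\varepsilon$ to the origin by setting $\kappa_\varepsilon(0)=1$.

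Let $0<a<\frac12$, $b=1-a$ and $\beta=(1-b)/(b-a)$. We write a state as $(i,j,y)$, with $y\in\N^2$. The invariant measure will be
\begin{equation}\label{eq:m4}
m(i,j,y)=\beta\,b^{i+j}u^y+a^ib^ju^y+(1+\varepsilon)\,a^{i+j}C(y).
\end{equation}
Note that $m(i,0,y)=\beta b^iu^y+a^iB_\varepsilon(y)$.

Let $\Lambda$ be the irreducible planar walk whose only rates are
\[
p_{-1,1}=\frac b{b-a},\qquad p_{1,-1}=\frac a{b-a},\qquad h_1=\frac a{1-a},\qquad v_{-1}=\frac1{1-a}.
\]
Let $M=M_g$ be the walk of Lemma~\ref{lem:M} for the face function
\begin{equation}\label{eq:g}
g=\frac{2-a}{1-a}\,\kappa_\varepsilon+\frac{2-b}{b-a}\,\nu,
\end{equation}
and let $S(y)$ be the total rate out of $y$ under $M$. Finally, let $\lambda(y)$ and $\mu(y)$ be functions of $\supp y$, to be chosen below. The four-dimensional walk has three types of transitions. Rates of the same transition are added.
\begin{enumerate}
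\item[(T1)] With $y$ fixed, $(i,j)$ moves according to $\kappa_\varepsilon(y)\Lambda$.
\item[(T2)] With $j=0$ fixed, and for $y'\ne y$, the pair $(i,y)$ moves as follows:
\begin{align*}
(i,y)&\to(i-1,y')&&\text{at rate }M(y,y'),&&i\ge1,\\
(i,y)&\to(i,y')&&\text{at rate }L(y,y')-aM(y,y'),&&i\ge1,\\
(0,y)&\to(0,y')&&\text{at rate }2L(y,y')-aM(y,y').
\end{align*}
\item[(T3)] With $j=0$ and $y$ fixed, $i$ increases by one at rate $\lambda(y)$. If $i\ge1$, it decreases by one at rate $\mu(y)-S(y)$.
\end{enumerate}
Each of these rates depends only on the step and on the union of the supports of the two end points, as~\eqref{eq:hom} requires. Their non-negativity is the subject of Lemma~\ref{lem:rates}. Put $\theta=(b-a)/(b(1-a))$.

\begin{lemma}\label{lem:T1}
The defect of $m$ vanishes at all states with $j\ge1$. At $(i,0,y)$ with $i\ge1$, the transitions (T1) contribute $\kappa_\varepsilon(y)u^y(a^i-\theta\beta b^i)$ to the defect.
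\end{lemma}

\begin{proof}
For the walk $\Lambda$, formula~\eqref{eq:H} gives the following values.
\[
\begin{array}{c|ccc}
z&H_{12}(z)&H_1(z)&H_2(z)\\ \hline
(a,a)&0&0&0\\
(a,b)&0&1&-(1-b)/(1-a)\\
(b,b)&0&-\theta&(b-a)/(1-a)
\end{array}
\]
Only (T1) enters or leaves states with $j\ge1$. There is no defect if also $i\ge1$. If $i=0$, the two non-zero contributions cancel by the choice of $\beta$. The column $H_1$ gives the second claim.
\end{proof}

\begin{lemma}\label{lem:balance}
All defects of $m$ vanish if, at every $y\in\N^2$,
\begin{align}
\kappa_\varepsilon\hat u+B_\varepsilon L+(1-a)(\lambda/a-\mu)B_\varepsilon&=0,\label{eq:A}\\
-\theta\kappa_\varepsilon\hat u+\hat uL+(b-a)\hat uM+(1-b)(\lambda/b-\mu)\hat u&=0.\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
Consider a function $t^if(y)$ on $\{j=0\}$, with $0<t<1$. At a state with $i\ge1$, the transitions (T2) contribute
\[
t^i\big[fL+(t-a)fM-(1-t)Sf\big](y)
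\]
to its defect, and (T3) contribute $t^i\big[(1-t)(\lambda/t-\mu+S)f\big](y)$. Apply this to $(t,f)=(a,B_\varepsilon)$ and $(t,f)=(b,\beta\hat u)$, and add the contribution of (T1) from Lemma~\ref{lem:T1}. The defect of $m$ at $(i,0,y)$ is then $a^i$ times the left side of~\eqref{eq:A} plus $\beta b^i$ times the left side of~\eqref{eq:B}.

Only the states $(0,0,y)$ remain. It suffices to show that, for each $y$, the defects of $m$ sum to zero over $(i,j)$. The transitions (T1) and (T3) keep $y$ fixed, so they do not contribute to this sum. Under (T2), the total flow of $t^if(y)$ from $y$ to $y'$ is
\begin{multline*}
f(y)\Big[2L-aM+\frac t{1-t}\big(L+(1-a)M\big)\Big](y,y')\\
=f(y)\Big[\frac{2-t}{1-t}\,L+\frac{t-a}{1-t}\,M\Big](y,y').
\end{multline*}
The sum of the defects of $m$ is therefore the value at $y$ of
\[
\frac{2-a}{1-a}\,B_\varepsilon L+\frac{2-b}{b-a}\,\hat uL+\hat uM.
\]
By~\eqref{eq:g}, this function vanishes for $y\ne0$. Its sum over all $y$ is zero, so it also vanishes at $y=0$.
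\end{proof}

\begin{lemma}\label{lem:rates}
There are $a$, $\varepsilon\in(0,\varepsilon_0]$, $\lambda$ and $\mu$ such that~\eqref{eq:A} and~\eqref{eq:B} hold and all rates in (T1)--(T3) are non-negative.
\end{lemma}

\begin{proof}
For $y\ne0$ put $\lambda=a\mu$. Then~\eqref{eq:A} holds, and~\eqref{eq:B} becomes
\[
\frac{(1-b)(b-a)}b\,\mu=(b-a)g-\nu-\theta\kappa_\varepsilon.
\]
This defines $\mu$ as a face function. Let $a\to0$, so that $b\to1$ and $\theta\to1$. Uniformly in $\varepsilon\in[0,\varepsilon_0]$, we have $g\to2\kappa_\varepsilon+\nu$, and the right side tends to $\kappa_\varepsilon$. Hence $\mu\to+\infty$ uniformly, while the rates of $M$ stay bounded. By Definition~\ref{def:seed}, every transition of $M$ has a positive rate under $L$. So we can fix $a$ such that, for all $\varepsilon\in[0,\varepsilon_0]$,
\[
\mu(y)\ge S(y)\quad(y\ne0),\qquad L(y,y')\ge aM(y,y')\quad(y'\ne y).
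\]

It remains to choose $\lambda(0)$ and $\mu(0)$. Put $X=\lambda(0)/a-\mu(0)$ and $Y=\lambda(0)/b-\mu(0)$. At $y=0$, equation~\eqref{eq:B} prescribes a value of $Y$ that stays bounded as $\varepsilon\to0$. Since $B_\varepsilon(0)=-\varepsilon$, equation~\eqref{eq:A} prescribes
\[
X=\frac{1+(B_\varepsilon L)(0)}{(1-a)\varepsilon}.
\]
By Lemma~\ref{lem:standard}, $(B_\varepsilon L)(0)=\sum_{y\ne0}\kappa_\varepsilon(y)u^y>0$, so $X\to+\infty$ as $\varepsilon\downarrow0$. Therefore both
\[
\lambda(0)=\frac{ab(X-Y)}{b-a}\qquad\text{and}\qquad\mu(0)=\frac{aX-bY}{b-a}
\]
tend to $+\infty$. For small $\varepsilon>0$ we get $\lambda(0)\ge0$ and $\mu(0)\ge S(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Theorem~\ref{thm:necessary} shows that (i) implies (ii). For the converse we may assume, as in the proof of Theorem~\ref{thm:three}, that $d=4$, $n_+\ge2$ and $n_-\ge1$. Take a seed with $(r_+,r_-)=(n_+-2,n_-)$ from Theorem~\ref{thm:seed}, and take the parameters from Lemma~\ref{lem:rates}.

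The resulting walk is irreducible. Indeed, (T1) connects all states with the same $y$, and at $i=j=0$ the rates of (T2) are at least those of the irreducible walk $L$. By Lemmas~\ref{lem:balance} and~\ref{lem:standard}, the function~\eqref{eq:m4} is a multiple of the stationary distribution. The multiple is positive, since $m(i,0,0)=\beta b^i-\varepsilon a^i>0$ for large $i$.

The terms of~\eqref{eq:m4} are distinct and non-degenerate. The first two have positive coefficients, and the others have the signs of the coefficients of $C$.
\end{proof}

\section{Examples}\label{sec:examples}

The first example is the case $\ell=0$, $n=1$ of Section~\ref{sec:seed}. It has an even number of terms.

\begin{example}
Let $p_{-1,1}=1$, $p_{1,-1}=4$, $h_1=\frac1{75}$, $h_{-1}=\frac{256}{75}$, $v_1=\frac8{15}$ and $v_{-1}=\frac{64}{15}$. Let $u=(\frac14,\frac18)$ and
\[
C(y)=\tfrac13\,4^{-y_1}16^{-y_2}-\tfrac43\,16^{-y_1}16^{-y_2}.
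\]
This is a seed, with $(\nu_{12},\nu_1,\nu_2)=(1,\frac{38}{25},2)$ and $(\kappa_{12},\kappa_1,\kappa_2)=(1,\frac{59}{25},2)$. Both of its liftings have four terms, of which one is negative.
\end{example}

The second example shows that degenerate terms already occur in the quarter-plane.

\begin{example}\label{ex:degenerate}
Let $p_{1,0}=1$, $p_{0,-1}=2$, $h_1=1$, $h_{-1}=3$ and $v_1=1$, with no other rates. This walk is irreducible, and
\[
m(i,j)=2^{-i}2^{-j}+2^{-i}0^j-3^{-i}0^j
\]
is an invariant measure. Indeed, inflow and outflow both equal $3m(i,j)$ in the interior, $2m(0,j)$ on the vertical axis, $8\cdot2^{-i}-4\cdot3^{-i}$ on the horizontal axis, and $2$ at the origin.
\end{example}

Dividing these rates by $5$ gives a walk that satisfies all assumptions of~\cite{CBG} and contradicts its Theorem~2. The gap is in the proof of \cite[Lemma 4]{CBG}, where a degenerate term is deleted and the remainder is taken to be invariant. The deletion changes $m(0,0)$, and so it destroys the balance at $(0,1)$. In Example~\ref{ex:degenerate} the two degenerate terms cancel at the origin, just as $B(0)=0$ in Lemma~\ref{lem:three}.

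\section{Conclusion}\label{sec:conclusion}

We have determined the possible numbers of positive and negative coefficients in an invariant finite sum of geometric terms. The answer is~\eqref{eq:pairs} for $d\ge4$, and also for $d=3$ if degenerate terms are allowed. In these settings the two conclusions of~\cite{CBG}, that a sum of several terms has a negative coefficient and that two terms are impossible, remain true. The only further restriction on the two numbers is that a second positive coefficient is needed.

Three questions remain open. We do not know whether every pair in~\eqref{eq:pairs} occurs for $d=3$ with non-degenerate terms only. We do not know whether Theorem~\ref{thm:infinite} has a version with non-degenerate terms in any dimension. Finally, many rates in our walks are zero, and it would be interesting to know whether one negative coefficient can accompany arbitrarily many terms, in a fixed dimension, when all rates in~\eqref{eq:hom} are positive.

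\end{document}
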